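# Minimax Market Making via Hedged Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a market maker who competes with the best spread-based strategy on an adversarial price sequence. Abernethy and Kale obtained regret $O((\Delta B+\Delta^2)\sqrt{T\log N})$ against $N$ spreads of size at most $B$, provided that no price change exceeds $\Delta$. We show that, for the class of all spreads up to $B$ and prices in $\{1,\dots,M\}$, the minimax regret is
$$\Theta\Big(B\min\big\{M,\ \Delta\sqrt T,\ \sqrt{BT}+BT^{1/3}\big\}\Big)$$
once the minimum exceeds a constant multiple of $B$. In particular, no volatility bound is needed, and for a fixed price range the regret stays bounded as $T$ grows. Both conclusions also hold for a trader who uses only limit orders. If all orders must be placed before the price is seen, the minimax regret on unrestricted prices is $\Theta(B^2\sqrt T)$.

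## 1 Introduction

How much must a market maker pay for not knowing in advance which bid-ask spread will do best? A narrow spread earns a small margin often, and a wide one earns a large margin rarely. Which is better depends on prices that have not yet been seen.

Abernethy and Kale [1] made this an online learning problem. Their benchmark is a set $\mathcal B\subseteq\{1,\dots,B\}$ of $N$ *spread-based strategies*, and prices are integers in $\{1,\dots,M\}$. Assuming that the price moves by at most $\Delta$ per round, they proved that regret $7(2\Delta B+\Delta^2)\sqrt{T\log N}$ is achievable over $T$ rounds. A single large price jump can make this guarantee very weak.

A trader can do more than mix the benchmark strategies. The error term of an experts algorithm is a multiple of the sum of squared price changes, and much of that sum can be earned back by a small contrarian position. We use such a hedge to determine the optimal regret.

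The answer depends on the timing of market orders. We call a trader *reactive* if it may size a market order after seeing the price at which the order executes. We call it *committed* if it must do so beforehand. The execution framework of [1] lets a trader trade at the posted price, while the algorithms of [1] are committed, so we treat both conventions. In our main result, $\Delta$ and $M$ may be infinite, and all implied constants are absolute.

**Theorem 1** *Let $B\ge2$, let $\mathcal B\subseteq\{1,\dots,B\}$, and put $\Lambda=\min\{M,\ \Delta\sqrt T,\ \sqrt{BT}+BT^{1/3}\}$.*

*(a) A deterministic reactive algorithm, given none of $T,\Delta,M$, has regret $O(B\Lambda)$. If $\mathcal B=\{1,\dots,B\}$ and $\Lambda\ge600B$, every algorithm has worst-case regret $\Omega(B\Lambda)$.*

*(b) A deterministic committed algorithm, given $T,\Delta,M$, has regret at most*
$$5B\min\{M,\ \Delta\sqrt T,\ B\sqrt T\}.$$
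*The first and third of these bounds need only limit orders. If $\mathcal B=\{1,\dots,B\}$, $\Delta=M=\infty$, and $T$ exceeds an absolute constant, every committed algorithm has worst-case regret $\Omega(B^2\sqrt T)$.*

Under either convention, then, the volatility assumption, the $\Delta^2$ term and the dependence on $N$ can all be removed. With the finite price grid of [1], regret $O(BM)$ is possible at every horizon. The lower bounds also cover randomized algorithms. We do not determine the committed minimax rate for every finite $\Delta$ and $M$, although part (a) shows that (b) is tight when $\Lambda\ge 600B$ equals $M$ or $\Delta\sqrt T$.

**Related Work** The model of [1] builds on Chakraborty and Kearns [2], who expressed the profit of a ladder of limit orders through the total and net price movement. Their ladder is the hedge in Theorem 3(i). Xue, Du and Xu [3] study fixed-spread benchmarks with inventory constraints. We know of no earlier lower bound for the benchmark of [1], and of no upper bound for it that is uniform over jump sizes.

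A recent line of work studies quotes offered to traders with private valuations [4], with extensions to order-book feedback [5, 6], inventory constraints [7] and persistent orders [8]. Its benchmarks and payoffs differ from ours. General algorithms for learning with movement costs [9] give data-dependent guarantees, but these grow with the accumulated squared per-round gradients.

Several of our tools are borrowed. Lemma 4 is a version of chaining with a tree of exponential weights, due to Cesa-Bianchi and Lugosi [10]; see also [11]. Trading against quadratic variation underlies the pathwise Burkholder–Davis–Gundy inequalities of Beiglböck and Siorpaes [12], which Rakhlin and Sridharan [13] connected with regret bounds. Our range bound is in the same spirit. Lemma 3 is a discrete relative of Łochowski's link between truncated and quadratic variation [14]. The prices in Theorem 5 are designed to satisfy Glosten's tail-expectation condition for limit orders [15].

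## 2 The Market Execution Framework

We use the model of [1], with tick size and liquidity density normalized to one. We index the initial price by $0$. The prices $p_0,\dots,p_T$ are positive integers at most $M$, and the changes $x_t=p_t-p_{t-1}$ satisfy $|x_t|\le\Delta$. Here $M,\Delta\in\{1,2,\dots\}\cup\{\infty\}$. Write $Q=\sum_{t=1}^T x_t^2$.

A trader starts with no cash and no inventory, and has two kinds of orders.

- **Market order.** At time $t$, it buys or sells any real quantity at price $p_t$. A reactive trader chooses the quantity knowing $p_t$. A committed trader knows only the earlier prices.
- **Limit order.** Before round $t$, it posts nonnegative quantities to sell at integer levels above $p_{t-1}$ and to buy at integer levels below $p_{t-1}$. The orders between $p_{t-1}$ and $p_t$, including those at $p_t$, are filled at their own levels. The others are cancelled.

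The trader's *value* at time $t$ is its cash plus $p_t$ times its inventory. Let $h_{t-1}$ be its inventory after time $t-1$. No limit order is filled at a better price than $p_t$, so
$$\text{change in value in round }t\ \le\ h_{t-1}x_t, \tag{1}$$
with equality if no limit order is filled.

**Assumptions of the model.** As in [1], prices are exogenous, fractional and short positions are allowed, and there are no fees, borrowing costs or slippage.

## 3 Spread-based Strategies

### 3.1 The strategies and their value

For an integer $c\ge0$, the strategy $S(c)$ keeps a window $[a_t(c),a_t(c)+c]$, starting from $a_0(c)=p_0$. It offers one share at every level above the window and bids for one at every level below. After each round, it moves the window as little as possible to contain the new price.

Let $y_t(c)=p_t-a_t(c)$ be the position of the price in the window, and let $m_t(c)=|a_t(c)-a_{t-1}(c)|$ be the distance the window moves. With $\operatorname{clip}$ denoting projection onto an interval, we have $y_0(c)=0$ and
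$$y_t=\operatorname{clip}_{[0,c]}(y_{t-1}+x_t),\qquad m_t=\big(x_t-(c-y_{t-1})\big)_++\big(-x_t-y_{t-1}\big)_+. \tag{2}$$
The strategy sells one share for each unit the window rises and buys one for each unit it falls. Its inventory is therefore
$$H_t(c)=p_0-a_t(c)=p_0-p_t+y_t(c).$$

Let $V_t(c)$ be its value. A trader's *regret* is $\max_{b\in\mathcal B}V_T(b)$ minus the trader's final value. From now on $|\mathcal B|\ge2$, $B=\max\mathcal B$, and $D=B-\min\mathcal B$. (A single strategy can simply be copied.)

**Lemma 1** *We have $V_T(c)=W_T(c)-K_T(c)$, where*
$$W_T(c)=\sum_{t=1}^TH_{t-1}(c)x_t,\qquad K_T(c)=\frac12\sum_{t=1}^Tm_t(c)\big(m_t(c)-1\big).$$

PROOF: When marked at $p_t$, the $m_t$ shares traded in round $t$ lose $0,1,\dots,m_t-1$. □

### 3.2 Structural properties

The first property is essentially the nesting lemma of [1]. Define $U_t(c)=c-2y_t(c)\in[-c,c]$.

**Lemma 2** *As functions of $c$, both $y_t(c)$ and $c-y_t(c)$ are nondecreasing, $m_t(c)$ is nonincreasing, and $H_t(c)$ and $U_t(c)$ are $1$-Lipschitz.*

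PROOF: By (2), $c-y_t=\operatorname{clip}_{[0,c]}(c-y_{t-1}-x_t)$. The quantity $\operatorname{clip}_{[0,c]}(u)$ is nondecreasing in both $u$ and $c$, so the first claim follows by induction. The second follows from the formula for $m_t$. The first claim also gives $0\le y_t(c')-y_t(c)\le c'-c$ for $c\le c'$, which implies the third. □

A trader holding $U_t(c)$ shares bets on a return to the center of the window. This position earns the squared price change, less a charge incurred when the window moves. Put
$$f_t(c)=m_t(c)\big(c+m_t(c)\big),\qquad F_t(c)=\sum_{s=1}^tf_s(c).$$

**Lemma 3** *For every $c$ and $t$,*
$$U_{t-1}(c)\,x_t=x_t^2-f_t(c)+\tfrac14\big(U_{t-1}(c)^2-U_t(c)^2\big).$$

PROOF: If $m_t=0$, then $U_{t-1}-2x_t=U_t$. Otherwise $|U_{t-1}-2x_t|=c+2m_t$ and $|U_t|=c$. In both cases $(U_{t-1}-2x_t)^2=U_t^2+4f_t$. Expand the square. □

The hedge may use any window size, including sizes outside $\mathcal B$. This suggests the following measure of a price sequence.

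**Definition 1 (Effective range)** *Let $\rho_t=\min_{c\in\{0,1,2,\dots\}}\sqrt{c^2+F_t(c)}$.*

The sequence $\rho_t$ is nondecreasing, $\rho_0=0$, and $\rho_t^2$ is an integer. By (2), $|x_t|\le c+m_t(c)\le c+\sqrt{F_t(c)}$ for every $c$. Hence
$$|x_t|\le\sqrt2\,\rho_t. \tag{3}$$

## 4 Low regret meta-algorithms

All our algorithms use a smooth approximation to the maximum that is suited to Lipschitz payoffs.

**Lemma 4** *Let $S\subset\mathbb R$ be finite and nonempty, with diameter at most $d$, and let $\lambda>0$. There is a smooth function $\Phi=\Phi_{S,d,\lambda}$ on $\mathbb R^S$ such that, for all $v$:*

1. *$\nabla\Phi(v)$ is a probability vector;*
2. *$\max v\le\Phi(v)\le\max v+d^2/\lambda$;*
3. *$g^\top\nabla^2\Phi(v)\,g\le\lambda$ for every $1$-Lipschitz $g:S\to\mathbb R$.*

PROOF: We use induction on $|S|$. For a singleton take $\Phi(v)=v$. Otherwise split $S$ at the midpoint of its extreme points into nonempty sets $S_1,S_2$ of diameter at most $d/2$. Put
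$$\Phi_j=\Phi_{S_j,d/2,\lambda/2},\qquad \eta=2\lambda/d^2,\qquad \Phi=\eta^{-1}\ln\big(e^{\eta\Phi_1}+e^{\eta\Phi_2}\big).$$
The gradient is $\pi_1\nabla\Phi_1+\pi_2\nabla\Phi_2$, where the probabilities $\pi_j$ are proportional to $e^{\eta\Phi_j}$. This gives property 1. Property 2 follows from $d^2/(2\lambda)+(\ln2)/\eta\le d^2/\lambda$. Finally,
$$g^\top\nabla^2\Phi\,g=\sum_j\pi_j\,g^\top\nabla^2\Phi_j\,g+\eta\pi_1\pi_2\big(\nabla\Phi_1\cdot g-\nabla\Phi_2\cdot g\big)^2.$$
Two averages of $g$ differ by at most $d$, so the right side is at most $\lambda/2+\eta d^2/4=\lambda$. □

Let $g_0,g_1,\dots$ be $1$-Lipschitz, let $x_1,x_2,\dots$ be real, and put $G_t=\sum_{s\le t}g_{s-1}x_s$. Applying Taylor's theorem to each difference $\Phi(G_t)-\Phi(G_{t-1})$ and summing gives
$$\sum_{t=1}^n\big(\nabla\Phi(G_{t-1})\cdot g_{t-1}\big)x_t\ \ge\ \max G_n-\frac{d^2}\lambda-\frac\lambda2\sum_{t=1}^nx_t^2. \tag{4}$$
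The purpose of the hedge is to cancel the last term.

### 4.1 A reactive algorithm

The algorithm uses (4) twice: once to learn the spread, and once to learn the window size of the hedge. Let $r_t$ be the least element of $\{1,2,4,\dots\}$ that is at least $\rho_t$. The *phase of scale $r$* consists of the rounds $t$ with $r_{t-1}=r$.

---
**Algorithm 1** Hedged meta-algorithm

At the start of a phase of scale $r$, set $\Phi=\Phi_{\mathcal B,D,D/r}$ and $\Psi=\Phi_{\{0,\dots,r\},r,1}$. Reset $G\in\mathbb R^{\mathcal B}$ and $G'\in\mathbb R^{\{0,\dots,r\}}$ to zero. The windows are always computed from the entire price history. For each round $t$ of the phase:

1. Using a market order at price $p_{t-1}$, set the inventory to
$$h_{t-1}=\nabla\Phi(G)\cdot H_{t-1}+\frac Dr\,\nabla\Psi(G')\cdot U_{t-1}.$$
2. Observe $p_t$. Add $H_{t-1}x_t$ to $G$ and $U_{t-1}x_t$ to $G'$, and compute $r_t$.
---

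**Theorem 2** *For every price sequence, every $T$ and every $b\in\mathcal B$, the value of Algorithm 1 at time $T$ is at least*
$$V_T(b)+K_T(b)-24D\rho_T.$$

PROOF: By (1) and Lemma 1, we must show that $\sum_t(H_{t-1}(b)-h_{t-1})x_t\le24D\rho_T$. If $\rho_T=0$, the price never moves. So assume $\rho_T\ge1$, in which case $r_T\le2\rho_T$.

Call round $t$ an *exit* if $r_t>r_{t-1}$. Only the last round of a phase can be an exit. Fix a phase of scale $r$, let $I$ be the interval of its non-exit rounds up to time $T$, and put $Q_I=\sum_{t\in I}x_t^2$. Suppose $I$ is nonempty, with last round $s$. Then $\rho_s\le r$, so some $c\le r$ satisfies $c^2+F_s(c)\le r^2$. By Lemma 3,
$$\sum_{t\in I}U_{t-1}(c)x_t\ge Q_I-F_s(c)-c^2/4\ge Q_I-r^2.$$
Lemma 2 allows us to apply (4) to both terms of $h_{t-1}$. We obtain
$$\sum_{t\in I}h_{t-1}x_t\ge\Big(\sum_{t\in I}H_{t-1}(b)x_t-Dr-\frac{D}{2r}Q_I\Big)+\frac Dr\Big(Q_I-r^2-r^2-\frac{Q_I}2\Big).$$
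The terms in $Q_I$ cancel, so $I$ contributes at most $3Dr$.

At an exit $t$ we use $|h_{t-1}-H_{t-1}(b)|\le2D$. By (3), the round contributes at most $2\sqrt2D\rho_t\le3Dr_t$.

The scales of the phases are distinct powers of two, none larger than $r_T$. The same is true of the values $r_t$ at exits. The total is therefore at most $6Dr_T+6Dr_T\le24D\rho_T$. □

Three choices of $c$ now give three bounds, which hold simultaneously.

**Corollary 1** *Let $R=\max_tp_t-\min_tp_t$. The regret of Algorithm 1 is*
$$O\Big(D\min\big\{R,\ \sqrt Q,\ B+\sqrt{BT}+(DB^2T)^{1/3}\big\}\Big).$$

PROOF: For $c=0$ we have $F_T(0)=Q$, so $\rho_T\le\sqrt Q$.

For $c=R$, the bottom of the window is never below the minimum price, so its top is never below the maximum price. The window thus moves only downward, by at most $R$ in total. Hence $F_T(R)\le2R^2$ and $\rho_T\le\sqrt3R$.

For $c=B$, write $m_t=m_t(B)$ and $K=K_T(B)$. Then $F_T(B)=(B+1)\sum_tm_t+2K$. By Cauchy–Schwarz,
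$$\sum_tm_t\le T+\sum_t(m_t-1)_+\le T+\sqrt{2TK}.$$
Lemma 2 gives $K_T(b)\ge K$ for all $b\in\mathcal B$. By Theorem 2, the regret is at most
$$24D\Big(B+\sqrt{2BT}+\sqrt{2B}\,(2TK)^{1/4}+\sqrt{2K}\Big)-K.$$
For $A\ge0$, Young's inequality gives $AK^{1/4}\le A^{4/3}+K/2$ and $AK^{1/2}\le A^2+K/2$. The regret is therefore $O(DB+D\sqrt{BT}+D^{4/3}B^{2/3}T^{1/3}+D^2)$, and $D\le B$. □

The last case explains why no volatility bound is needed. A jump far outside the windows is costly to every benchmark strategy, and that cost offsets the learner's error.

### 4.2 Committed algorithms

Split each price change $x_t$ into $|x_t|$ unit *ticks*, and let $\varepsilon_1,\dots,\varepsilon_n\in\{\pm1\}$ be the resulting sequence. In this subsection the index $i$ refers to ticks and $t$ to rounds.

A spread-based strategy makes the same trades on the tick sequence as on the original one. On ticks $m_i\le1$, so Lemma 1 gives $V_i=V_{i-1}+H_{i-1}\varepsilon_i$, as vectors in $\mathbb R^{\mathcal B}$. The next lemma lets a committed trader update its weights in the middle of a jump.

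**Lemma 5** *Suppose that $h_0=0$, that $h_i$ is a function of $\varepsilon_1,\dots,\varepsilon_i$, and that $(h_i-h_{i-1})\varepsilon_i\le0$ on every tick sequence. Then a trader using only limit orders can attain final value $\sum_ih_{i-1}\varepsilon_i$.*

PROOF: Before round $t$, and for each $j\ge1$, extend the ticks seen so far by $j$ upward ticks. The rule $h$ decreases by a nonnegative amount on the last of them. Offer that amount at $p_{t-1}+j$, and post bids in the same way using downward ticks. Whatever $p_t$ is, the fills reproduce the changes in $h$, each at the price of its own tick. □

**Theorem 3** *For each $\lambda>0$ there are committed algorithms with the following regret on every price sequence:*

*(i) at most $D^2/\lambda+\lambda(p_T-p_0)^2/2$, using only limit orders;*

*(ii) at most $D^2/\lambda+3\lambda Q/2$;*

*(iii) at most $D^2/\lambda+6\lambda B^2T$, using only limit orders, provided $\lambda\le1/2$.*

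*With $\lambda$ tuned, these are at most $\sqrt2\,DM$, $\sqrt6\,D\Delta\sqrt T$ and $5DB\sqrt T$, respectively.*

PROOF: Let $\Phi=\Phi_{\mathcal B,D,\lambda}$ and $\bar H_i=\nabla\Phi(V_i)\cdot H_i$, so that $\bar H_0=0$. We have
$$(\bar H_i-\bar H_{i-1})\varepsilon_i=\varepsilon_i\big(\nabla\Phi(V_i)-\nabla\Phi(V_{i-1})\big)\cdot H_{i-1}+\varepsilon_i\nabla\Phi(V_i)\cdot(H_i-H_{i-1}).$$
The first term is an average of $H_{i-1}^\top\nabla^2\Phi\,H_{i-1}$ along a segment, so it is at most $\lambda$. The second equals $-\nabla\Phi(V_i)\cdot m_i$, which is at most $-m_i(B)$ by Lemma 2. Thus
$$(\bar H_i-\bar H_{i-1})\varepsilon_i\le\lambda-m_i(B). \tag{5}$$
We take $h_i=\bar H_i+\lambda J_i$ for a hedge $J$ with $J_0=0$. Whenever Lemma 5 applies, (4) bounds the regret by
$$\frac{D^2}\lambda+\lambda\sum_{i=1}^n\Big(\frac12-J_{i-1}\varepsilon_i\Big). \tag{6}$$

(i) Take $J_i=-(\varepsilon_1+\dots+\varepsilon_i)$. Then $(J_i-J_{i-1})\varepsilon_i=-1$, so Lemma 5 applies by (5). The sum in (6) telescopes to $J_n^2/2=(p_T-p_0)^2/2$.

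(ii) Run the algorithm of (i). In addition, buy $\lambda x_{t-1}$ shares by market order at each time $t\ge1$, where $x_0=0$. This quantity is known before $p_t$. The extra inventory held during round $t$ is $\lambda(p_{t-1}-p_0-x_{t-1})$. In total it earns
$$\lambda\Big(\frac{(p_T-p_0)^2-Q}2-\sum_tx_{t-1}x_t\Big)\ge\frac\lambda2(p_T-p_0)^2-\frac{3\lambda}2Q.$$
Subtract this from the bound in (i).

(iii) Define a counter and a hedge by
$$\kappa_0=0,\qquad \kappa_i=\operatorname{clip}_{[-1,B+1]}\big(\kappa_{i-1}+\varepsilon_im_i(B)\big),\qquad J_i=\kappa_i-y_i(B).$$
If $m_i(B)=0$, then $(J_i-J_{i-1})\varepsilon_i=-1$. If $m_i(B)=1$, then $y(B)$ does not change and $(J_i-J_{i-1})\varepsilon_i\le1$. By (5), $(h_i-h_{i-1})\varepsilon_i$ is at most $0$ in the first case and at most $2\lambda-1\le0$ in the second. So Lemma 5 applies.

Since $|J_i|\le B+1$, every term of the sum in (6) is at most $B+3/2$. Consider a round in which the price rises. After $B$ of its ticks, $y(B)=B$. After $B+2$ more, $\kappa=B+1$. From then on $J=1$, and each remaining term of the round equals $-1/2$. Likewise, in a falling round $J=-1$ after $2B+2$ ticks. Each round therefore contributes at most $(2B+2)(B+3/2)$, which is at most $6B^2$ because $B\ge2$.

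For the tuned bounds, take $\lambda=\sqrt2D/M$, $\lambda=\sqrt{2/3}\,D/(\Delta\sqrt T)$ and $\lambda=D/(2B\sqrt T)$, respectively. □

## 5 Lower bounds

Two benchmark strategies suffice for both lower bounds. The complete proofs are in Appendix A.

**Theorem 4** *Let $b\in\mathcal B$ with $d=B-b>0$, and suppose that*
$$\Lambda_b:=\min\big\{M,\ \Delta\sqrt T,\ \sqrt{bT}+(db^2T)^{1/3}\big\}\ge200B.$$
*Then every algorithm has expected regret at least $d\Lambda_b/7000$ on some admissible price sequence.*

The price in the proof is a martingale that jumps across the smaller window but overshoots it by at most $k$. A larger $k$ separates the two strategies faster, but also raises their costs $K_T$. Balancing these effects produces the $T^{1/3}$ term.

Under its hypothesis, Theorem 4 matches Corollary 1 for every class containing some $b$ with $b\ge B/4$ and $B-b\ge D/4$. This includes the ten window sizes used in the experiments of [1].

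**Theorem 5** *Let $\Delta=M=\infty$ and $T\ge3$, and suppose that $\lceil B/2\rceil\in\mathcal B$. Then every committed algorithm has expected regret at least $B^2(\sqrt T/100-C)$ on some price sequence, where $C$ is an absolute constant.*

Here the price overshoots the smaller window by a geometrically distributed amount and then tends to revert. On average, the reversion exactly repays the benchmark's limit orders, and a committed trader cannot profit from it.

PROOF OF THEOREM 1: The upper bounds follow from Corollary 1 and Theorem 3, using $D\le B$, $R\le M$ and $Q\le\Delta^2T$. For the lower bounds take $b=\lceil B/2\rceil$. Then $d\ge B/3$ and $\Lambda_b\ge\Lambda/3$, so Theorems 4 and 5 apply. □

## A Omitted proofs

Both proofs use a distribution on finitely many price sequences. It suffices to bound the average regret of each deterministic algorithm, since averaging over the random seed then handles randomized ones.

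For the two window sizes $b<B$, put $d=B-b$ and
$$z_t=H_t(B)-H_t(b)=y_t(B)-y_t(b)\in[0,d].$$

**Lemma 6** *Consider a run of price changes starting from $(y(b),y(B))=(0,0)$, and let $X=\sum x_t$ and $Z=\sum z_{t-1}x_t$. The run with negated changes, started from $(b,B)$, has the same values $m_t(b)$ and $m_t(B)$. Its sum $\sum z_{t-1}x_t$ equals $Z-dX$.*

PROOF: By (2), the second run has position $c-y_t(c)$ in window $c\in\{b,B\}$, with the same $m_t(c)$. Its sum is $\sum(d-z_{t-1})(-x_t)$. □

### Proof of Theorem 4

Put $L=\Lambda_b/100\ge2B$ and $k=\lceil db/(350L)\rceil$. Since $d\le L$, we have $1\le k\le b$.

**One step.** Given $y=y_{t-1}(b)$, set
$$\alpha=\min\{\Delta,\ b-y+k\},\qquad\beta=\min\{\Delta,\ y+k\}.$$
Let $x_t=\alpha$ with probability $\beta/(\alpha+\beta)$, and $x_t=-\beta$ otherwise. This step has mean zero, $|x_t|\le2b\le L$, and $m_t(b)\le k$.

If $\alpha=\beta=\Delta$, then $x_t^2=\Delta^2$. Otherwise a shortest step has probability at least $1/2$ and moves the smaller window by exactly $k$. Hence
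$$\mathbb E\big[x_t^2+f_t(b)\mid\text{past}\big]\ge\nu:=\min\{\Delta^2,\ kb/2\}. \tag{7}$$

We claim that $T\nu\ge108L^2$. First, $T\Delta^2\ge10^4L^2$. Next, either $\sqrt{bT}\ge50L$ or $(db^2T)^{1/3}\ge50L$. In the first case $Tkb/2\ge1250L^2$. In the second, $Tkb/2\ge db^2T/(700L)\ge178L^2$. This proves the claim. Since $\nu\le L^2$, it also gives $T\ge108$. Thus $n=\lfloor T/2\rfloor\ge T/3$ satisfies $n\nu\ge36L^2$.

**One stage.** A *stage* takes these steps until the price has moved by at least $L$ from the start of the stage, or until $n$ rounds have passed. Run one stage from time $0$. Let $\tau$ be its length, $X$ its net price change, and $Z=\sum_{t\le\tau}z_{t-1}x_t$.

We have $|X|\le2L$. Optional stopping and Lemma 3 give
$$\mathbb E\sum_{t\le\tau}x_t^2=\mathbb EX^2\le4L^2,\qquad\mathbb EF_\tau(b)\le4L^2+b^2/4\le5L^2. \tag{8}$$
By (7), $\nu\,\mathbb E\tau\le9L^2$. Markov's inequality then gives $\theta:=\Pr[|X|<L]\le\Pr[\tau=n]\le1/4$, so $\mathbb E|X|\ge3L/4$.

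Let $\pi=\Pr[X\ge L]$. From
$$0=\mathbb EX\le2L\pi+L\theta-L(1-\pi-\theta)$$
we get $\pi\ge1/6$.

**The full sequence.** If $X\ge L$, run a second stage. In all remaining rounds, keep the price constant. Prices stay within $4L$ of $p_0$. Since $M\ge100L$, the choice $p_0=\lceil4L\rceil+1$ makes every such sequence admissible.

When $X\ge L$, the price $p_\tau$ is a running maximum and exceeds $p_0+B$. It is therefore at the top of both windows. The step distribution is symmetric under the reflection $(y,x)\mapsto(b-y,-x)$. By Lemma 6, conditionally on the first stage, the second stage's contribution to
$$Z^*:=W_T(B)-W_T(b)=\sum_tz_{t-1}x_t$$
has the law of $Z-dX$.

That contribution has mean zero, so $\mathbb E|Z|\le\mathbb E|Z^*|$. Also,
$$\pi\,\mathbb E|Z-dX|=\mathbb E|Z^*-Z|\le2\,\mathbb E|Z^*|.$$
Consequently
$$\tfrac34dL\le d\,\mathbb E|X|\le\mathbb E|Z|+\mathbb E|Z-dX|\le13\,\mathbb E|Z^*|.$$
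Both $W_T(b)$ and $W_T(B)$ have mean zero, so
$$\mathbb E\max\{W_T(b),W_T(B)\}=\tfrac12\mathbb E|Z^*|\ge dL/35.$$

It remains to subtract the costs. Since $m_t(b)\le k$,
$$K_T(B)\le K_T(b)\le\frac{k-1}{2b}F_T(b).$$
By (8) and Lemma 6, $\mathbb EF_T(b)\le10L^2$. As $k-1\le db/(350L)$, we get $\mathbb EK_T(b)\le dL/70$. By Lemma 1, the better of the two strategies has expected value at least $dL/70$.

The price is a martingale, so by (1) every trader has expected value at most zero. The expected regret is at least $dL/70=d\Lambda_b/7000$. □

### Proof of Theorem 5

Let $b=\lceil B/2\rceil$. Take independent fair signs $\sigma_t$ and independent geometric variables $\gamma_t\in\{1,2,\dots\}$ of mean $1+b/2$. By memorylessness,
$$\mathbb E[\gamma_t-b/2\mid\gamma_t\ge j]=j\qquad(j\ge1). \tag{9}$$

**The prices.** Fix a large integer $\Gamma$. We define the price together with a reference price $q_t$, starting from $q_0=p_0$. Put $s_1=B$ and $s_t=b/2$ for $t\ge2$. In each round $t<T$:

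- If $\gamma_t<\Gamma$, set $p_t=q_{t-1}+\sigma_t(s_t+\gamma_t)$ and $q_t=p_t-\sigma_tb/2$.
- Otherwise set $p_t=q_t=q_{t-1}+\sigma_t(s_t+\Gamma)$, and freeze both prices for all later rounds.

Until the prices freeze, every such round moves the window of $S(b)$ and leaves $q_t$ at its center. In round $T$, let $p_T$ be $q_{T-1}$, rounded up or down by a fair coin if necessary. This price lies inside both windows. All the prices $p_t$ are integers, there are finitely many sequences, and they are positive if $p_0$ is large enough.

**Expected values.** Condition on the history before an unfrozen round $t<T$. By symmetry, $\mathbb Ep_t=\mathbb Eq_t=q_{t-1}$. Mark inventory at $q$ instead of $p$. Then the existing inventory and a committed market order both have expected gain zero.

A share offered at level $\ell>p_{t-1}$ gains $(\ell-q_t)\mathbf 1\{p_t\ge\ell\}$. There are three cases.

- Suppose $\ell=q_{t-1}+s_t+j$ with $1\le j\le\Gamma$. By (9), the cap replaces $\gamma_t-b/2$ by its conditional mean on $\{\gamma_t\ge\Gamma\}$. A second use of (9) gives $\mathbb E[q_t\mid p_t\ge\ell]=\ell$. The expected gain is zero.
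- If $\ell$ is higher, the order is never filled.
- Suppose $\ell\le q_{t-1}+s_t$. Since $p_{t-1}\ge q_{t-1}-s_t$, the order is filled exactly when $\sigma_t=1$. The conditional mean of $q_t$ is then $q_{t-1}+s_t+1>\ell$. The expected gain is negative.

Bids are symmetric. Hence every committed trader has expected marked value at most zero at time $T-1$. By (1) and $\mathbb E[p_T\mid\text{past}]=q_{T-1}$, its expected final value is also at most zero.

In the unfrozen rounds among $2,\dots,T-1$, all orders of $S(b)$ and $S(B)$ lie outside the smaller window, so they break even in expectation. Neither strategy trades in round $T$. In round $1$, each trades at most $|x_1|$ shares, at prices within $|x_1|$ of $q_1$. Moreover, $\mathbb Ex_1^2=O(B^2)$ uniformly in $\Gamma$. Both strategies therefore have expected final value at least $-O(B^2)$, and the expected regret is at least
$$\tfrac12\,\mathbb E|V_T(B)-V_T(b)|-O(B^2). \tag{10}$$

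**Separation.** Almost surely, the price changes agree with those of the uncapped process for all large $\Gamma$. By Fatou's lemma, it suffices to bound the expectation in (10) from below for the uncapped process.

As in Section 4.2, $V_T(B)-V_T(b)=\sum_iz_{i-1}\varepsilon_i$, where the sum is over ticks. Rounds $1$ and $T$ contribute $O(B^2)$ in expected absolute value. After round $1$, the pair $(y(b),y(B))$ equals $(0,0)$ or $(b,B)$, each with probability $1/2$.

Conditionally on the first case, let $Z$ be the contribution of rounds $2,\dots,T-1$, and let $X$ be their net price change. By symmetry and Lemma 6 applied to ticks, the contribution in the second case has the law of $Z-dX$. Thus
$$\mathbb E|V_T(B)-V_T(b)|\ge\tfrac12\big(\mathbb E|Z|+\mathbb E|Z-dX|\big)-O(B^2)\ge\tfrac d2\,\mathbb E|X|-O(B^2).$$

The variable $X$ is within $b$ of $q_{T-1}-q_1=\sum_{t=2}^{T-1}\sigma_t\gamma_t$. By Jensen's inequality given the signs, and then Khintchine's inequality $\mathbb E|\sigma_1+\dots+\sigma_j|\ge\sqrt{j/3}$,
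$$\mathbb E|X|\ge\frac b2\sqrt{(T-2)/3}-b.$$
For large $\Gamma$, (10) is therefore at least $\frac{db}8\sqrt{(T-2)/3}-O(B^2)$. Since $db\ge B^2/6$ and $48\sqrt3<100$, the theorem follows. □
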